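# False Discovery Control on Hierarchies with Arbitrary Ancestor–Descendant Dependence and Independent Branches

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a class hierarchy, the evidence for a parent is often computed from the same data as the evidence for its children. We study the false discovery rate (FDR) over a whole hierarchy of $K$ nodes. We assume that valid p-values are available and that unrelated nodes are independent, while ancestors and descendants may be dependent in any way. We give a top-down procedure that controls the FDR at level $\alpha$ on every directed acyclic graph. It pays no correction factor, and it is the Benjamini–Hochberg (BH) procedure when the graph has no edges. We then determine the price of ignoring the hierarchy. The FDR of BH is at most $\alpha\{H+\log(1/\alpha)+8\}$, where $e^{-KH}$ is the fraction of rankings that respect the hierarchy, and the term $\alpha H$ is needed to first order when $H$ is large and $\alpha H$ is small. For every forest we find the worst-case FDR of BH up to a universal constant. Finally, we turn the ranking algorithm HierRank into a test. For a fixed calibration of the p-values, its FDR is at most $\alpha\log(1/\alpha)+O(\alpha)$ at any size and depth, assuming only pairwise independence among negative nodes of equal depth. The leading term is sharp for the basic calibration.

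**Keywords** hierarchy, false discovery rate, dependence, HierRank, graph entropy

## 1 Introduction

The second stage of hierarchical multi-label classification converts one score per class into decisions that respect the class hierarchy. Ye et al. (2022) rank the classes by posterior probabilities called mLPRs, enforce the hierarchy with the algorithm HierRank, and cut the ranking at a target FDR. Their model takes the scores to be independent given the labels. Parents and children tend to violate this assumption. In their own disease data, 26 of the 110 classes have exactly the scores of their parents.

In an appendix, Ye et al. point to the corresponding gap in hierarchical testing. The guarantee of Yekutieli (2008) needs independence. Benjamini and Bogomolov (2014) allow a parent and its children to be dependent, but do not control the FDR over the whole tree. Ye et al. suggest that sorting algorithms such as HierRank might serve as testing procedures.

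Later work has narrowed the gap. Bogomolov et al. (2021) control a selective error rate on deeper trees. Lynch and Guo (2016), Guo et al. (2018), Ramdas et al. (2019) and Katsevich et al. (2023) control the FDR of structured rejection sets. They assume independence or positive dependence between related nodes, or else apply corrections in the style of Benjamini and Yekutieli (2001). Loper et al. (2022) and Bogomolov and Nandi (2025) let children strengthen their parents, using combination rules that preserve the required dependence conditions. The masking method of Lei et al. (2021) needs independent null p-values.

Closest to our setting, Nguyen and Fithian (2025) assume that a graph of possible dependencies is known. Their basic procedure has exact FDR control, but it counts only mutually non-adjacent discoveries toward a threshold. In a hierarchy, this discards the ancestors of every discovery. Their upper bound for BH itself is of the order of the neighborhood size. Su (2018) proved the bound $\alpha+\alpha\log(1/\alpha)$ when the null p-values are independent or positively dependent and the others are arbitrary.

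In this article, we assume nothing about the joint law of related nodes, and assume that unrelated nodes are independent. The cost of this dependence turns out to be governed by how the procedure treats the hierarchy.

- If a node is examined only after its parents have been declared positive, the FDR can be held at $\alpha$ with thresholds at least as large as those of BH (Theorem 3).
- If the hierarchy is ignored, the Benjamini–Yekutieli factor $\log K$ is replaced by the entropy of the hierarchy, up to an additive term of order $\log(1/\alpha)$ (Theorems 5 and 6).
- If the hierarchy is imposed only on the final set, as HierRank does, the entropy disappears and the term $\log(1/\alpha)$ remains (Theorem 7).

Section 2 sets up the notation and the model. Section 3 gives the exact procedure. Section 4 treats BH and HierRank, and Section 5 concludes. The longer proofs are in Appendix A.

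## 2 Notation and Model

### 2.1 Notation

The hierarchy $\mathcal G$ is a directed acyclic graph (DAG) on $K$ nodes. When several individuals are classified together, $\mathcal G$ is the disjoint union of their hierarchies. Write $pa(k)$, $anc(k)$ and $des(k)$ for the parents, ancestors and descendants of $k$, none of which includes $k$.

Two nodes are **related** if one is an ancestor of the other. Let $unr(k)$ be the set of nodes other than $k$ that are not related to $k$. A **chain** is a set of pairwise related nodes, and an **antichain** is a set of pairwise unrelated nodes. A set is **closed** if it contains the ancestors of its members.

The depth $d_k$ is the number of nodes on a longest directed path ending at $k$. Fix a spanning forest by letting each non-root node choose one parent. Let $T_k$ be the subtree of $k$ in this forest, including $k$, and put $h_k=|T_k|$. If $\mathcal G$ is a forest, there is no choice to make. Logarithms are natural, and $\alpha\in(0,1)$.

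### 2.2 Model

The labels are fixed and unknown, and the positive nodes form a closed set. Let $\mathcal N$ be the set of negative nodes. Each node has a p-value $P_k$, and
$$\mathbb P(P_k\le t)\le t\qquad\text{for } k\in\mathcal N,\ t\in[0,1].$$
For example, a score $S_k$ with known continuous null distribution function $F_0^{(k)}$ gives $P_k=1-F_0^{(k)}(S_k)$. The p-values of positive nodes may have any marginal laws.

**Assumption 1** *If $A$ and $B$ are disjoint sets and no node of $A$ is related to a node of $B$, then $(P_k)_{k\in A}$ and $(P_k)_{k\in B}$ are independent.*

On a forest, Assumption 1 holds whenever the nodes carry independent data and $P_k$ is a function of the data in $T_k$. That function need not be monotone, and it need not be known. Each upper bound below uses only part of Assumption 1, and each lower bound satisfies all of it.

For a set $R$ of discoveries, let $\mathrm{FDP}(R)=|R\cap\mathcal N|/\max(|R|,1)$. The FDR is its expectation. We call $R$ **self-consistent** if $P_k\le\alpha|R|/K$ for all $k\in R$. The BH procedure (Benjamini and Hochberg, 1995) returns the largest self-consistent set.

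## 3 Problem Formulation and An Exact Solution

### 3.1 Motivation

We want a closed set of discoveries whose FDR is at most $\alpha$ under Assumption 1. The usual proof for BH compares $P_k$ with a threshold that does not depend on $P_k$. It breaks down here because the relatives of $k$ contribute to that threshold.

The hierarchy removes both kinds of relatives from the problem. If $k$ is discovered, then so are all its ancestors, and they can be counted without looking at their p-values. The descendants of $k$ can be kept out of the count until $k$ has been decided. Discoveries in other branches can be used at any depth.

### 3.2 Algorithm

The **frontier** of a closed set $A$ is $F(A)=\{k\notin A:pa(k)\subset A\}$. A set $B\subset F(A)$ is **admissible for $A$** if
$$P_k\le \frac{\alpha\,(|A|+|B|+h_k-1)}{K}\qquad\text{for all }k\in B. \tag{3.1}$$
A union of admissible sets is admissible. The largest one is therefore found by an ordinary step-up search over the value of $|B|$.

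**Algorithm 1** Top-down BH.

**Input:** the hierarchy $\mathcal G$, the p-values, the level $\alpha$.

1. Set $A=\emptyset$.
2. Find the largest set $B$ that is admissible for $A$.
3. If $B\ne\emptyset$, replace $A$ by $A\cup B$ and return to step 2.

**Output:** the closed set $R=A$.

A node that fails in one round stays on the frontier and is tried again. Without edges, the first round is BH and the second adds nothing.

Critical values that grow with the subtree size, and the device of charging false discoveries to their highest negative ancestor, come from Lynch and Guo (2016) and Ramdas et al. (2019). Deleting dependent neighbors in a leave-one-out argument is used by Nguyen and Fithian (2025). The next lemma is a monotonicity property in the spirit of Goeman and Solari (2010).

**Lemma 2** *Let $A\subset C$ be closed sets. If $B$ is admissible for $A$, then $B\setminus C$ is admissible for $C$.*

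**Proof** The parents of each node of $B\setminus C$ lie in $A\subset C$, so $B\setminus C\subset F(C)$. Also $|C|+|B\setminus C|=|C\cup B|\ge|A|+|B|$, so the thresholds in (3.1) do not decrease. ■

**Theorem 3** *Suppose that, for every negative node $k$, $P_k$ is independent of the vector $(P_l)_{l\in unr(k)}$. Then on every DAG, Algorithm 1 has $\mathrm{FDR}\le\alpha|\mathcal N|/K$.*

**Proof** Fix $v\in\mathcal N$. Consider an auxiliary run of the algorithm that starts from $anc(v)\cup\{v\}$ and allows only sets $B$ disjoint from $des(v)$. It uses the same thresholds (3.1). Let $C_v$ be its output and put $c_v=|C_v|\ge1$. This run reads only the p-values in $unr(v)$, so $c_v$ is independent of $P_v$.

We claim that on the event $v\in R$,
$$P_v\le\frac{\alpha(c_v+h_v-1)}{K}\qquad\text{and}\qquad C_v\subset R. \tag{3.2}$$

For the first claim, follow the actual run up to and including the round that adds $v$. None of these rounds adds a descendant of $v$. Suppose that the current set $A$ lies in $C_v$. By Lemma 2, $B\setminus C_v$ is admissible for $C_v$, and it avoids $des(v)$. It is therefore empty, since the auxiliary run stopped at $C_v$. By induction, $A\cup B\subset C_v$ in the round that adds $v$, and (3.1) gives the claim.

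For the second claim, follow the auxiliary run. It starts inside $R$, because $R$ is closed and contains $v$. No nonempty set is admissible for $R$. By Lemma 2, every round of the auxiliary run stays inside $R$.

Now let $\mathcal V$ consist of the negative nodes that are roots or whose chosen parent is positive. Descendants of negative nodes are negative, so the subtrees $T_v$ with $v\in\mathcal V$ partition $\mathcal N$. Put $n_v=|R\cap T_v|\le h_v$.

If $n_v>0$, then $v\in R$. Since $C_v\cap T_v=\{v\}$, (3.2) gives $|R|\ge c_v+n_v-1$. The ratio $n/(c_v+n-1)$ is nondecreasing in $n\ge1$. Hence
$$\mathrm{FDP}(R)\le\sum_{v\in\mathcal V}\frac{h_v}{c_v+h_v-1}\,\mathbb I\Big\{P_v\le\frac{\alpha(c_v+h_v-1)}K\Big\}.$$
Given $c_v$, the term for $v$ has expectation at most $\alpha h_v/K$. Summing over $\mathcal V$ completes the proof. ■

The bound is attained on a graph without edges when the null p-values are uniform.

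On a forest, the theorem lets children help their parents by any valid rule. Under Assumption 1, we may first replace $P_k$ by any valid p-value computed from $(P_l)_{l\in T_k}$, such as $\min\{1,h_k\min_{l\in T_k}P_l\}$. Assumption 1 survives this replacement, so no positive dependence has to be verified.

The next result compares the output with BH. Let $Q_k=\max\{P_l:l\in anc(k)\cup\{k\}\}$ and $N(r)=\#\{k:Q_k\le\alpha r/K\}$. The largest closed self-consistent set is BH applied to the $Q_k$. Its size $r^*$ is the largest $r$ with $N(r)\ge r$.

**Proposition 4** *The output of Algorithm 1 contains every $k$ with $Q_k\le\alpha(|R|+1)/K$. In particular, it contains the largest closed self-consistent set whenever $N(r)\ge r$ for all $r\le r^*$.*

**Proof** If such a node $k$ were missing from $R$, then $k$ or one of its ancestors would lie in $F(R)$. That node alone would be admissible for $R$, which is impossible. Thus $N(|R|+1)\le|R|$. Under the stated condition this forces $|R|\ge r^*$, and the second claim follows from the first. ■

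## 4 Step-Up Procedures

### 4.1 The Price of Ignoring the Hierarchy

Let $\tau(\mathcal G)$ be the number of topological orderings of $\mathcal G$. Define the **entropy of the hierarchy** by
$$H=\frac1K\log\frac{K!}{\tau(\mathcal G)}.$$
It is $0$ without edges and $\log K-O(1)$ for a single chain. For a forest, the hook length formula (Knuth, 1998) gives $H=K^{-1}\sum_k\log h_k$.

Let $\mathrm{FDR}^*(\mathcal G,\alpha)$ be the supremum of the FDR of BH over all labels and laws allowed by Section 2.2, including Assumption 1.

**Theorem 5** *Let $\mathcal G$ be any DAG.*

*(a) If unrelated negative nodes are pairwise independent, every procedure that returns a self-consistent set has*
$$\mathrm{FDR}\le\alpha\{H+\log(1/\alpha)+8\}.$$

*(b) There is a law satisfying Assumption 1, with all nodes negative, under which BH makes a discovery with probability at least $1-e^{-\alpha g}$, where*
$$g=\max\{(1+H)/6,\ H-2\log(H+3)-2\}.$$

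Part (b) applies to every procedure that makes a discovery whenever BH does.

The proof of (a) also works for an arbitrary graph in which non-adjacent negative nodes are pairwise independent. If that graph has chromatic number $\chi$, it gives
$$\mathrm{FDR}\le\alpha\{\log(\chi/\alpha)+7\}. \tag{4.1}$$
This is logarithmic in the maximum degree, and it does not involve $K$.

For forests we can close the gap between (a) and (b). Put
$$\Lambda=1+\log\min(K,1/\alpha),\qquad \Psi=\frac1K\sum_k\big\{\log h_k+\min(d_k,\Lambda)\big\}.$$

**Theorem 6** *For every forest and every $\alpha\in(0,1)$,*
$$\tfrac1{150}\min(1,\alpha\Psi)\le \mathrm{FDR}^*(\mathcal G,\alpha)\le 11\min(1,\alpha\Psi).$$

The following table lists some examples.

| Hierarchy | Order of $\Psi$ |
|---|---|
| No edges | $1$ |
| Complete binary tree | $\Lambda$ |
| Disjoint chains of length $D$ | $\log D+\min(D,\Lambda)$ |
| A single chain | $1+\log K$ |

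The first and last rows recover the orders found by Benjamini and Hochberg (1995) and by Benjamini and Yekutieli (2001). Theorem 6 is proved in Appendix A.3.

### 4.2 HierRank as a Testing Procedure

A **calibrator** is a nonincreasing function $\varphi:[0,\infty)\to[0,\infty)$ with $\int\varphi\le1$. Put
$$\Phi=\max\Big(1,\int\varphi^2\Big),\qquad W_k(r)=\varphi\Big(\frac{KP_k}{\alpha r}\Big).$$
The score $W_k(r)$ is the evidence for node $k$ when $r$ discoveries are made. It is nondecreasing in $r$.

We call a nonempty closed set $R$ **supported** if
$$\sum_{k\in R\setminus C}W_k(|R|)\ge|R\setminus C|\qquad\text{for every closed }C\subset R. \tag{4.2}$$
The empty set is supported by convention. For $\varphi=\mathbb I_{[0,1]}$, the supported sets are the closed self-consistent sets. If $\varphi$ takes values above one, a strong child can carry weak ancestors.

To compute a supported set, let $R_r$ be the largest closed set that maximizes $\sum_{k\in R}\{W_k(r)-1\}$. On a forest, $R_r$ consists of the blocks with average at least one in the HierRank ordering of the scores $W_k(r)$. On a DAG, it is found by a minimum cut. If $|R_r|\ge r$, then optimality of $R_r$ and monotonicity of $W_k$ imply (4.2). The **HierRank test** returns $R_r$ for the largest such $r$, and returns the empty set if there is none.

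**Theorem 7** *Let $\mathcal G$ be any DAG.*

*(a) Suppose that negative nodes of equal depth are pairwise independent. All other dependence may be arbitrary. Then every procedure that returns a supported set has*
$$\mathrm{FDR}\le\alpha\{\log(\Phi/\alpha)+7\}.$$

*(b) For $\varphi=\mathbb I_{[0,1]}$, the supremum of the FDR of the HierRank test over forests of chains, under Assumption 1, is $\{1+o(1)\}\,\alpha\log(1/\alpha)$ as $\alpha\to0$.*

Part (a) needs less independence than Theorem 3, and its bound involves neither the size nor the depth of $\mathcal G$. Part (b) shows that returning a closed set does not by itself give FDR at most $\alpha$. The order in which Algorithm 1 examines the nodes matters.

## 5 Conclusions

When unrelated nodes are independent, arbitrary dependence between ancestors and descendants requires no correction to the FDR level, provided that the hierarchy is traversed from the top. A step-up search over closed sets can lose a factor $\log(1/\alpha)$. A procedure that ignores the hierarchy can also lose its entropy.

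The results require valid marginal p-values, and we do not claim that Algorithm 1 has optimal power. In a DAG, two unrelated nodes may share a descendant. Statistics that pool over descendants can then violate Assumption 1. The bound (4.1) applies to the resulting overlap graph, but Theorem 3 need not. For general DAGs, we have not determined when the term $\log(1/\alpha)$ in Theorem 5(a) is necessary.

## Appendix A Proofs of Theorems

### A.1 A maximal inequality

For $k\in\mathcal N$, validity of $P_k$ and monotonicity of $\varphi$ give
$$\mathbb E W_k(r)\le\alpha r/K,\qquad \mathbb EW_k(r)^2\le\Phi\alpha r/K. \tag{A.1}$$
Put $\lambda=8\Phi/\alpha$.

**Lemma 8** *(i) For $k\in\mathcal N$ and $1\le a\le b$,*
$$\mathbb E\sup_{a\le r\le b}\frac{W_k(r)}r\le\frac\alpha K\Big(1+\log\frac ba\Big).$$

*(ii) Suppose that numbers $u_k\ge1$ satisfy, for all $L\ge1$ and $r>0$,*
$$\mathrm{Var}\sum_{k\in\mathcal N:\,u_k\le L}W_k(r)\le2\sum_{k\in\mathcal N:\,u_k\le L}\sqrt{u_kL}\ \mathbb EW_k(r)^2. \tag{A.2}$$
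*Then $X(r)=\sum_{k\in\mathcal N:\,\lambda u_k\le r}W_k(r)$ satisfies $\mathbb E\sup_{r\ge1}X(r)/r\le32\alpha/9$.*

**Proof** (i) For $r\in[a,b]$ we have $1/r=1/b+\int_r^bs^{-2}ds$. Since $W_k$ is nondecreasing,
$$\frac{W_k(r)}r\le\frac{W_k(b)}b+\int_a^b\frac{W_k(s)}{s^2}\,ds.$$
Take expectations and use (A.1).

(ii) Let $r_j=(16/9)^j$ for $j\ge0$. Since $X$ is nondecreasing,
$$\sup_{r\ge1}\frac{X(r)}r\le\frac{16}9\sup_j\frac{X(r_j)}{r_j}.$$
We have $\mathbb EX(r_j)\le\alpha r_j$. Bounding the largest deviation by the Euclidean norm of all deviations, and applying Jensen's inequality, gives
$$\mathbb E\sup_j\frac{X(r_j)}{r_j}\le\alpha+\Big(\sum_j\frac{\mathrm{Var}\,X(r_j)}{r_j^2}\Big)^{1/2}.$$
By (A.1) and (A.2) with $L=r_j/\lambda$,
$$\sum_j\frac{\mathrm{Var}\,X(r_j)}{r_j^2}\le\frac{2\Phi\alpha}{\lambda K}\sum_{k\in\mathcal N}\ \sum_{j:\,r_j\ge\lambda u_k}\sqrt{\frac{\lambda u_k}{r_j}}\le\frac{8\Phi\alpha}\lambda=\alpha^2.$$
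Here the inner sum is geometric with ratio $3/4$, so it is at most $4$. ■

Suppose that $|R\cap\mathcal N|\le\sum_{k\in R\cap\mathcal N}W_k(|R|)$. Split this sum according to whether $|R|\ge\lambda u_k$. Under (A.2), we obtain
$$\mathrm{FDR}\le\frac{32\alpha}9+\sum_{k\in\mathcal N}\mathbb E\Big[\frac{W_k(|R|)}{|R|}\,\mathbb I\{k\in R,\ |R|<\lambda u_k\}\Big]. \tag{A.3}$$
We will use the numerical bound $32/9+1+\log8<7$.

### A.2 Proof of Theorem 5

Let $\mathcal C$ be the convex hull of the indicator vectors of the antichains of $\mathcal G$. Stanley (1986) proved that $\mathcal C$ has volume $\tau(\mathcal G)/K!=e^{-KH}$. The two volume comparisons below are those of Kahn and Kim (1995).

**Proof of (a)** Let $a$ maximize $\sum_k\log a_k$ over $\mathcal C$, and put $u_k=1/a_k\ge1$. First-order optimality gives $\sum_ku_kx_k\le K$ for all $x\in\mathcal C$. Hence $\mathcal C$ lies in a simplex of volume $(K^K/K!)\prod_ka_k\le e^K\prod_ka_k$. It follows that
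$$\frac1K\sum_k\log u_k\le H+1. \tag{A.4}$$

Take $\varphi=\mathbb I_{[0,1]}$, so that $\Phi=1$.We verify (A.2) by the fractional covering argument of Janson (2004). Write $a=\sum_Iw_I\mathbf 1_I$ as a convex combination of antichains. For $U\subset\mathcal N$,
$$\sum_{k\in U}W_k=\sum_Iw_I\sum_{k\in I\cap U}u_kW_k.$$
Convexity of the variance and pairwise independence within each antichain give
$$\mathrm{Var}\sum_{k\in U}W_k\le\sum_Iw_I\sum_{k\in I\cap U}u_k^2\,\mathrm{Var}\,W_k=\sum_{k\in U}u_k\mathrm{Var}\,W_k.$$
This implies (A.2), because $u_k\le\sqrt{u_kL}$ when $u_k\le L$.

A self-consistent set has $W_k(|R|)=1$ for all $k\in R$, so (A.3) applies. Lemma 8(i), with endpoints $1$ and $\lambda u_k$, gives
$$\mathrm{FDR}\le\alpha\Big\{7+\log(1/\alpha)+\frac1K\sum_k\log u_k\Big\}.$$
Now use (A.4). For (4.1), take the sets $I$ to be the color classes, with $w_I=1/\chi$ and $u_k=\chi$. ■

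**Proof of (b)** Partition $\mathcal G$ into chains by repeatedly removing a longest chain, as in the greedy approximations to graph entropy of Cardinal et al. (2010). Let $c_k$ be the length of the chain containing $k$. Define
$$g_0=\frac1K\sum_k\log c_k,\qquad g_1=\frac1K\sum_k\sum_{j=1}^{c_k}\frac1j\ \ge\max(1,g_0).$$

We apply the construction of Guo and Rao (2008) to each chain independently; see also Nguyen and Fithian (2025). A chain of length $c$ receives type $j\in\{1,\dots,c\}$ with probability $\alpha c/(Kj)$, and otherwise has no type. If these probabilities sum to more than one, scale them down to sum to one.

In a chain of type $j$, a uniformly random subset of $j$ nodes gets the p-value $\alpha j/K$. All other p-values are one. Each node takes the value $\alpha j/K$ with probability at most $\alpha/K$, so the p-values are valid. Assumption 1 holds because its sets $A$ and $B$ cannot meet the same chain.

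BH makes a discovery as soon as some chain has a type. This has probability at least $1-e^{-\alpha g_1}$. It remains to show that $g_1\ge g$.

For $j\ge0$, let $U_j=\{k:2^{j-1}<c_k\le2^j\}$. By the greedy choice, $U_j$ contains no chain longer than $2^j$. Grouping its nodes by their depth within $U_j$ partitions it into at most $2^j$ antichains.

Give each of these antichains the weight $2^{-j}/\{(j+1)(j+2)\}$. The weights sum to at most one over all $j$. Hence $\mathcal C$ contains the vector $a$ whose coordinates on $U_j$ equal this weight. Subsets of antichains are antichains, so $\mathcal C$ also contains the box $\prod_k[0,a_k]$.

Comparing volumes gives $H\le K^{-1}\sum_k\log(1/a_k)$. On $U_j$ we have $j\le1+\log_2c_k$. By concavity of the logarithm,
$$H\le g_0+\log2+2\log(3+g_0/\log2).$$
Since $g_1\ge\max(1,g_0)$, the right side is at most $5g_1$. Thus $g_1\ge(1+H)/6$.

If $g_0\le H$, the same inequality gives $g_0\ge H-2\log(H+3)-2$. If $g_0>H$, that bound is immediate. ■

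### A.3 Proof of Theorem 6

Write $\bar D=K^{-1}\sum_k\min(d_k,\Lambda)\ge1$, so that $\Psi=H+\bar D$.

**Upper bound.** Let $R$ be the BH set. We first derive a neighborhood bound of the kind given by Nguyen and Fithian (2025). For $k\in\mathcal N$ and $0\le n\le d_k+h_k-2$, define
$$\rho(n)=\max\big\{r\le K:\ 1+n+\#\{l\in unr(k):P_l\le\alpha r/K\}\ge r\big\}.$$
This number is independent of $P_k$.

Suppose that $R$ contains $k$ and exactly $n$ relatives of $k$. Then $|R|\le\rho(n)$ by definition. Consequently at least $\rho(n)$ p-values are at most $\alpha\rho(n)/K$, and so $|R|=\rho(n)$. Summing over $n$ gives
$$\mathbb E\big[\mathbb I\{k\in R\}/|R|\big]\le\alpha(d_k+h_k)/K.$$

Now use (A.3) with the numbers $u_k$ of Section A.2. By Lemma 8(i), with upper endpoint $\min(\lambda u_k,K)$, the term for $k$ is also at most $(\alpha/K)\{\log(8u_k)+\Lambda\}$. It is therefore at most
$$\frac\alpha K\big\{\log(8u_k)+\min(d_k,\Lambda)+\min(h_k,\Lambda)\big\}.$$

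We claim that $\sum_k\min(h_k,\Lambda)\le3K\bar D$. Consider three groups of nodes, which together cover the forest.

- *Nodes with $h_k\le\Lambda$.* Subtree sizes are distinct along a path, so a node $l$ lies in at most $\min(d_l,\Lambda)$ of their subtrees. Their sizes sum to at most $K\bar D$.
- *Nodes with $d_k\le\Lambda$.* Again $l$ lies in at most $\min(d_l,\Lambda)$ of their subtrees, and the same bound holds.
- *The remaining nodes.* Each contributes $\Lambda=\min(d_k,\Lambda)$.

This proves the claim. With (A.4), we get $\mathrm{FDR}\le\alpha(7+H+4\bar D)\le11\alpha\Psi$.

**Lower bound.** Theorem 5(b) gives
$$\mathrm{FDR}^*\ge0.63\min\{1,\alpha(1+H)/6\}.$$
This suffices if $H\ge\Psi/2$. It also suffices if $\Lambda<8$, since then $\Psi\le8(1+H)$. It remains to prove that $\mathrm{FDR}^*\ge\alpha\bar D/72$ when $\Lambda\ge8$.

Put $J=\lfloor\Lambda/2\rfloor$. Since $\min(K,1/\alpha)=e^{\Lambda-1}$ and $\Lambda\ge8$,
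$$J\ge\Lambda/3,\qquad\alpha2^J\le1/2,\qquad J2^J\le K/12.$$
Give node $k$ the weight $w_k=\min(d_k,J)$, and let $w=\sum_kw_k$. Then $w\ge K$ and $w\ge K\bar D/3$.

*Step 1: the labels.* Let $b_k$ be the greatest depth in $T_k$, and let $U=\{k:d_k>2b_k/3\}$. Descendants of nodes of $U$ lie in $U$. If $k\in U$, then its ancestors of depth at most $2d_k/3$ lie outside $U$.

Partition the forest into downward paths by joining each non-leaf node to one child with the same value of $b$. On each such path, $U$ contains the deepest nodes and at least a third of all the nodes. Hence $|U|\ge K/3$, and $U$ has weight at least $w/3$.

Let $Z$ be the first $2^J-J$ nodes of $U$ in a topological ordering, and set $\mathcal N=U\setminus Z$. The positive nodes then form a closed set. The weight of $\mathcal N$ is at least $w/3-J2^J\ge w/4$.

*Step 2: the p-values.* Put $t_0=0$ and $t_j=\alpha2^j/K$ for $1\le j\le J$.

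- The nodes of $Z$ have constant p-values in $\{t_1,\dots,t_J\}$. Exactly $2^j-j$ of them are at most $t_j$.
- Each $k\in\mathcal N$ independently receives type $j$ with probability $t_j-t_{j-1}$, for $1\le j\le J_k:=\min(J,\lfloor2d_k/3\rfloor+1)$. Its p-value is then $t_j$. Without a type, its p-value is one.
- A node $l\notin U$ has p-value zero if some descendant has a type $j>d_l$. Otherwise its p-value is one.

The negative p-values are valid. Each p-value is a function of the types in its own subtree, so Assumption 1 holds.

*Step 3: the FDR.* Suppose that $k$ has type $j$ and that no other node has a type. Then exactly $j-1$ p-values are zero.

Let $r\ge2^j$, and let $i\le J$ be the largest index with $2^i\le r$. The number of p-values at most $\alpha r/K$ is $2^i-i+j$. This equals $r$ when $r=2^j$, and it is smaller than $r$ for every larger $r$. Hence BH makes $2^j$ discoveries, one of which is false.

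The probability that no node other than $k$ has a type is at least $1-Kt_J\ge1/2$. Also $t_j-t_{j-1}\ge t_j/2$ and $J_k\ge2w_k/3$. Therefore
$$\mathrm{FDR}\ge\frac12\sum_{k\in\mathcal N}\sum_{j=1}^{J_k}\frac{t_j}{2\cdot2^j}=\frac\alpha{4K}\sum_{k\in\mathcal N}J_k\ge\frac{\alpha w}{24K}\ge\frac{\alpha\bar D}{72}.\qquad■$$

### A.4 Proof of Theorem 7

**Proof of (a)** The positive members of a closed set $R$ form a closed set. Taking this set as $C$ in (4.2) gives
$$|R\cap\mathcal N|\le\sum_{k\in R\cap\mathcal N}W_k(|R|).$$

We verify (A.2) with $u_k=d_k$. Let $X_\ell$ be the sum of $W_k(r)$ over the negative nodes of depth $\ell$. The Cauchy–Schwarz inequality and pairwise independence within each depth give
$$\mathrm{Var}\sum_{\ell\le L}X_\ell\le\Big(\sum_{\ell\le L}\ell^{-1/2}\Big)\sum_{\ell\le L}\ell^{1/2}\,\mathrm{Var}\,X_\ell\le2\sqrt L\sum_{k\in\mathcal N:\,d_k\le L}\sqrt{d_k}\ \mathbb EW_k(r)^2.$$
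Thus (A.3) holds.

Since $R$ is closed, $k\in R$ implies $|R|\ge d_k$. We may therefore apply Lemma 8(i) with endpoints $d_k$ and $\lambda d_k$, and the depth cancels. This yields
$$\mathrm{FDR}\le\alpha(32/9+1+\log\lambda)\le\alpha\{\log(\Phi/\alpha)+7\}.\qquad■$$

**Proof of (b)** Nodes of equal depth are unrelated, so (a) gives the upper bound. For this calibrator, the HierRank test returns the largest closed self-consistent set.

Fix integers $J<D$. For $1\le j\le J$, put
$$r_j=jD,\qquad m_j=D-J+j,\qquad t_j=\alpha r_j/K.$$
The hierarchy consists of $M$ negative chains of length $D$ and $r_J-m_J$ isolated positive nodes, where $M$ is large. The positive nodes have constant p-values in $\{t_1,\dots,t_J\}$, exactly $r_j-m_j$ of which are at most $t_j$.

Each chain independently receives type $j$ with probability $\alpha D/K$, for each $j\le J$. Its top $m_j$ nodes then have p-value $t_j$. All other negative p-values are one. These p-values are valid and satisfy Assumption 1.

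Suppose that exactly one chain has a type, say $j$. Let $r\ge r_j$, and let $i\le J$ be the largest index with $r_i\le r$. Then $N(r)=r_i-(i-j)$, which reaches $r$ only when $r=r_j$. The test therefore makes $r_j$ discoveries, and its FDP is $m_j/r_j\ge(1-J/D)/j$.

As $M\to\infty$, the probability of this event tends to $\alpha e^{-\alpha J}$ for each $j$. Letting $D\to\infty$ next shows that the supremum of the FDR is at least
$$\alpha e^{-\alpha J}\sum_{j=1}^J\frac1j.$$
The choice $J=\lceil1/\{\alpha\log(1/\alpha)\}\rceil$ gives $\{1-o(1)\}\,\alpha\log(1/\alpha)$. ■
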